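# Conditional-Mean Estimation in Dense Multiple Target Tracking: A Four-Thirds Law for Linear Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

A limit is derived on the number of moving targets that a narrowband array can resolve. The scene contains $M$ independent targets of equal known power, whose electrical angles obey Newton's equation with white forcing. A linear array of aperture $n$ records $J\ge M^4$ snapshots in unit time. As $M\to\infty$, the conditional mean of the scene has a threshold at $M^{3/2}=n^2\log J$, located within a factor $\log M$ on either side. With fewer targets, an explicit algorithm resolves almost all of them in angle and velocity. With more, the conditional mean approaches the prior mean in variation norm on cells of side $2\pi M^{-10}$, and no tracker does better than chance at that resolution. At polynomial snapshot rates the array therefore resolves $n^{4/3+o(1)}$ targets and no more, compared with $O(n)$ stationary ones. Two sensors need $\exp(M^{3/2+o(1)})$ snapshots, and this many suffice.

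## 1 Introduction

This paper concerns how crowded a scene can become before a sensor array stops being useful for tracking it. Miller, Srivastava and Grenander [1] combine a narrowband array likelihood with a prior induced by Newton's equations, and compute conditional means by jump-diffusion sampling. Their convergence theorem allows any number of targets, and their single-target experiments show the value of the dynamical prior. We determine how many targets such a posterior can support, for a linear array and a one-dimensional form of their prior.

A heuristic count suggests the answer. An array of aperture $n$ has beamwidth $1/n$. Under white forcing, a target stays within one beamwidth of a straight path for a time $n^{-2/3}$. During this time its velocity can be measured to accuracy $n^{-1/3}$. *There are thus about $n^{4/3}$ distinguishable cells in angle and velocity.*

The count does not prove a limit. Rapid sampling exposes the fine fluctuations of the array output, whose covariance contains the output of an array twice as long. This doubling can be repeated, so a converse has to control information arriving at all time scales. We show that the effective aperture is about $n\sqrt{\log J/\log M}$. The main step is a bound, uniform in the number of targets, on the information that the data carry about the targets' final states.

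Classical identifiability results concern stationary sources [2]. Nested arrays raise the count for uncorrelated sources to the square of the number of sensors [3], but it remains linear in the aperture. Dynamic super-resolution exploits constant-velocity motion [4, 5], and matched filtering along straight paths is standard [6]. Thresholds have been studied for associating exactly observed positions [7] and for tracking one diffusing target [8]. We know of no earlier matching bounds on the number of randomly forced targets that an array can resolve.

Two further ideas are borrowed. Picard [9] used quadratic variation to filter coordinates that a sensor does not see directly. Our aperture extension iterates this idea, using pre-averaging [10]. Our converse pays for a feedback control in relative entropy, as in asymptotic and generalized couplings [11, 12].

Section 2 defines what it means to resolve a scene, and Section 3 gives the posterior. Section 4 states the theorem and the algorithm. Section 5 draws consequences, and the Appendix contains the proofs.

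## 2 Tracking Via Gates in Phase Space

The state of target $m$ is $x_m(t)=(\theta_m(t),v_m(t))$. Here $\theta_m\in\mathbb R/2\pi\mathbb Z$ is its electrical angle, the phase lag per unit sensor spacing, and $v_m=\dot\theta_m$. We write $X=(x_1,\dots,x_M)$ and estimate the unlabelled states at time 1.

Divide phase space into square *pixels* of side $2\pi M^{-10}$. A *gate* is a rectangle made of pixels. A tracker *resolves the scene* if, as $M\to\infty$, it outputs a list of gates with two properties:

1. The gates have area $o(1/M)$, uniformly.
2. Gates can be paired one-to-one with targets lying in them, so that the number of unpaired gates and targets is $o(M)$ in probability.

## 3 Bayesian Posterior

### 3.1 Prior Density on Parameter Space

**Target dynamics:** In [1] the body-frame force is isotropic white noise. Rotation into inertial axes preserves its law, so each inertial coordinate is an integrated Brownian motion. We impose this law directly on the electrical angle:
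$$d\theta_m=v_m\,dt,\qquad dv_m=dB_m .\tag{1}$$
The $B_m$ are standard Brownian motions, the $\theta_m(0)$ are uniform, and the $v_m(0)$ are standard normal, all independently. The law of $x_m(t)$ is $\mu_t=\mathrm{Uniform}\otimes N(0,1+t)$.

### 3.2 Data Likelihood

Put
$$c_j(t)=\sum_{m=1}^M e^{\mathrm ij\theta_m(t)},\qquad \mathrm i=\sqrt{-1}.$$
The data $Y$ are snapshots at times $1/J,2/J,\dots,1$, under either of two models. All the $w_j(t)$ and $s_m(t)$ below are independent standard circular complex Gaussians, independent of the tracks.

**Deterministic signals (D):** With unit amplitudes, as in the posterior potential of [1, Eqn. 11],
$$y_j(t)=c_j(t)+w_j(t),\qquad 0\le j\le n.$$

**Stochastic signals (S):** The sensors occupy a set $\mathcal S\subset\{0,\dots,n\}$ whose differences include $1,\dots,n$, and
$$y_j(t)=\sum_m s_m(t)e^{\mathrm ij\theta_m(t)}+w_j(t),\qquad j\in\mathcal S.$$

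**Remark:** We treat $M$ as known. When $J\ge M^4$, it is recovered with probability tending to one by rounding the average of $\operatorname{Re}y_0$ in (D), or of $|y_0|^2-1$ in (S).

## 4 A Threshold for Conditional Expectations

### 4.1 The threshold.

The conditional mean of the scene is the measure
$$\hat\mu=E\Big[\frac1M\sum_m\delta_{x_m(1)}\,\Big|\,Y\Big],$$
a normalized probability hypothesis density [13]. Its mean variation distance from the prior is
$$\mathcal D=E\sup_A\big(\hat\mu(A)-\mu_1(A)\big),$$
where $A$ ranges over unions of pixels. Equivalently,
$$\mathcal D=\sup_{A(Y)}E\Big[\frac1M\#\{m:x_m(1)\in A(Y)\}-\mu_1(A(Y))\Big].\tag{2}$$
Thus $\mathcal D$ is the greatest advantage over chance that any tracker can attain. If some tracker resolves the scene, then $\mathcal D\to1$, as is seen by taking $A$ to be the union of its gates.

**Theorem 1** *Assume (1) and either signal model. Let $M\to\infty$, with $n\ge1$ and $J\ge M^4$ depending arbitrarily on $M$.*

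1. *IF $\dfrac{n^2\log J}{M^{3/2}\log M}\to\infty$, THEN the algorithm of Section 4.2 resolves the scene, and $\mathcal D\to1$.*

2. *IF $\dfrac{n^2\log J\,\log M}{M^{3/2}}\to0$, THEN $\mathcal D\to0$. More precisely, for an absolute constant $C$,*
$$\mathcal D\le C\Big(\frac{n^2\log J\,\log M}{M^{3/2}}\Big)^{1/3}+CM^{-1/10}.\tag{3}$$
*This remains true if the tracker is also given all the tracks on $[0,1/2]$.*

**Proof:** See the Appendix.

### 4.2 Algorithm Implementation

Set $\lambda=\log J/\log M$ and
$$K=\min\big(M,\max(n,\lfloor n\sqrt\lambda/14\rfloor)\big),\quad \eta=\frac{M^{3/4}}K,\quad \tau=\frac{M^{1/4}}K,\quad R=\eta^{-1/4}.$$
The hypothesis of part 1 gives $\eta\to0$. With $|\cdot|_\circ$ denoting distance on the circle, use the metric
$$d(x,x')=\max\big(K|\theta-\theta'|_\circ,\ K\tau|v-v'|\big).$$

1. Estimate $c_j(t)$ for $j\le K$ by the statistics $\hat c_j(t)$ of Lemma 1 in the Appendix.
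2. Lay a grid of $d$-spacing about $1/20$ over $|v|\le\eta^{-1/8}$, so that every point of this strip is within $1/20$ of the grid.
3. At each grid point compute
$$\hat\Phi(\theta,v)=\frac1{\lceil K/2\rceil}\sum_{K/2<j\le K}\frac1\tau\int_0^\tau\hat c_j(1-u)\,e^{-\mathrm ij(\theta-vu)}\,du .\tag{4}$$
4. Call the point a *detection* if $|\hat\Phi|>1/2$. Choose a maximal set of detections with mutual distances greater than $3R$.
5. Output the $d$-balls of radius $R$ about the chosen points, rounded outward to pixels.

## 5 Results

Suppose first that $M^4\le J\le M^b$ for a fixed $b$, and that $n\ge2$. The scene is resolved when $M=o(n^{4/3})$. No tracker beats chance when $M/(n\log n)^{4/3}\to\infty$. For stationary targets, by comparison, the law of the data depends only on $c_1,\dots,c_n$, so at most $2n$ angles are identifiable.

In model (S), a nested array of $N$ sensors has $n$ of order $N^2$. It therefore resolves $N^{8/3+o(1)}$ moving targets, against $O(N^2)$ stationary ones.

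Faster sampling helps very slowly. The exponent $4/3$ is unchanged as long as $\log J=n^{o(1)}$. At the other extreme, two sensors ($n=1$) resolve arbitrarily large scenes, and the threshold is $\log J=M^{3/2+o(1)}$.

Bound (3) concerns the exact posterior, so no improvement of the sampling algorithm can overcome it. The theorem does not treat unequal powers, the three-dimensional geometry and imaging sensor of [1], or the maintenance of target labels over time.

## 6 Appendix

Throughout, $C$ denotes absolute constants and $M$ is sufficiently large. The filtration $\mathcal F_t$ is generated by the states and snapshots up to time $t$. Angles are lifted to $\mathbb R$ when convenient. *Rotation invariance* means that adding a constant to $\theta_m$, modulo $2\pi$, preserves its law.

### 6.1 Extending the aperture

**Lemma 1** *For the $K$ of Section 4.2 there are statistics $\hat c_j(t)$ with $E|\hat c_j(t)-c_j(t)|^2\to0$, uniformly over $1\le j\le K$ and $t\in[1/2,1]$.*

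**Proof:** Write $\|\cdot\|_p$ for the $L^p$ norm. For $1\le j\le n$, each snapshot supplies a *raw statistic*: $y_j$ in (D), or $y_a\bar y_b$ with $a-b=j$ in (S). Given the tracks, these are independent across snapshots and have mean $c_j$. Their $L^p$ norms are at most $CpM$.

If $K\le n$, average the last $\lceil M^{9/4}\rceil$ raw statistics before $t$. The noise has $L^2$ norm at most $CM^{-1/8}$. Independence and rotation invariance give $\|c_j(t)-c_j(t')\|_2\le C\sqrt M\,j|t-t'|$, so motion contributes at most $CM^{-1/4}$.

Now let $K>n$, and let $k$ be least with $2^kn\ge K$. Then $2^k<\sqrt\lambda/7$, so
$$J\ge M^{48\cdot4^k},\qquad 2^{k+1}\le4M.\tag{5}$$
We use Burkholder's inequality $\|\sum d_i\|_p\le p(\sum\|d_i\|_p^2)^{1/2}$ for martingale differences and $p\ge2$, and its form for Itô integrals [14]. We also use the Gaussian bound $\|g\|_p\le C\sqrt p\,\|g\|_2$.

A *window* is an interval $I=(s,s+\Delta]\subset(0,1]$ with endpoints in $J^{-1}\mathbb Z$. Call an $\mathcal F_{s+\Delta}$-measurable variable $\xi$ *neutral* if
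$$E[\xi\mid\mathcal F_s]=0,\qquad E\Big[\xi\int_I\psi\cdot dB\,\Big|\,\mathcal F_s\Big]=0$$
for every deterministic $\psi\in L^2(I;\mathbb R^M)$. Say that $c_j$ is *$(p,\Delta)$-observed* if every window of length $\Delta$ has a statistic of its snapshots of the form
$$Z=c_j(s)+\xi+\beta,\qquad \xi\text{ neutral},\quad\|\xi\|_p\le M^8,\quad\|\beta\|_p\le M^8\Delta^{1/2}.\tag{6}$$
The raw statistics show that $c_1,\dots,c_n$ are $(2^{k+1},1/J)$-observed, with $\beta=c_j(s+\Delta)-c_j(s)$.

**The doubling step.** Suppose $c_a$ and $c_b$ are $(2p,\Delta)$-observed, where $1\le a,b\le M$, $2\le p\le2M$ and $\Delta\le M^{-40}$. Let $H=2r\Delta$ be the least multiple of $2\Delta$ that is at least $M^5\Delta^{1/4}$. Then
$$H\le2M^5\Delta^{1/4}\le M^{-4},\qquad M^8\Delta^{1/2}\le M^{-2}H^2.$$
We show that $c_{a+b}$ is $(p,3H)$-observed.

Split $I=(s,s+3H]$ into windows $I_i=(t_i,t_i+\Delta]$, $0\le i<6r$, with statistics $Z_i$ for $c_a$. Put
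$$U=\frac1{\mathrm ia\,rH^{3/2}}\sum_{i<2r,\ i\text{ even}}(Z_i-2Z_{i+2r}+Z_{i+4r}).$$
Define $U'$ in the same way from $b$, $c_b$ and the odd indices. Primes will mark the quantities belonging to $U'$.

For $F=c_a/(\mathrm ia)$,
$$d\dot F=\sum_me^{\mathrm ia\theta_m}dB_m+\mathrm ia\sum_mv_m^2e^{\mathrm ia\theta_m}dt .$$
The terms $c_a(t_i)$ contribute $\int_I\phi\,d\dot F$ to $U$, where
$$\phi(t)=\frac1{rH^{3/2}}\sum_{i<2r,\ i\text{ even}}\big(H-|t-t_i-H|\big)_+ .$$
Both $\phi$ and $\phi'$ lie in $[0,H^{-1/2}]$ and are at least $H^{-1/2}/4$ on $[s+5H/4,s+7H/4]$. Hence $\kappa=\int\phi\phi'\ge1/32$.

Let $\nu_i$ be the coefficient of $Z_i$ in $U$, which vanishes for odd $i$. Define
$$V=\sum_iV_i,\qquad V_i=\sum_me^{\mathrm ia\theta_m(s)}\int_{I_i}\phi\,dB_m+\nu_i\xi_i .$$
Since $\|\nu_i\xi_i\|_{2p}\le CM^{-2}r^{-1/2}$, we have $\|V_i\|_{2p}\le CMr^{-1/2}$ and $\|V\|_{2p}\le CM$.

The difference $U-V$ has three parts. In $L^{2p}$, the drift contributes at most $CM^3H^{1/2}$, freezing the angles at $s$ contributes at most $CM^{7/2}H$, and the $\beta_i$ contribute at most $H^{1/2}$. Consequently
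$$\|UU'-VV'\|_p\le CM^6H^{1/2}.\tag{7}$$

The $V_i$ and $V_i'$ are martingale differences. Neutrality and $\nu_i\nu_i'=0$ give
$$E[V_iV_i'\mid\mathcal F_{t_i}]=c_{a+b}(s)\int_{I_i}\phi\phi' .$$
So $\zeta=VV'/\kappa-c_{a+b}(s)$ has conditional mean zero given $\mathcal F_s$, and $\|\zeta\|_p\le CM^2$.

It remains to make $\zeta$ neutral. Let $N_i=\int_{I_i}\psi\cdot dB$ and $N=\sum N_i$. By neutrality, the conditional expectation given $\mathcal F_{t_i}$ of each of $V_iV_i'$, $V_iN_i$ and $V_i'N_i$ is $\mathcal F_s$-measurable. Expand $VV'N$ and condition each term on the past before its largest index. Only terms with three equal indices survive, so
$$\big|E[VV'N\mid\mathcal F_s]\big|\le\Big(\sum_iE\big[|V_iV_i'|^2\mid\mathcal F_s\big]\Big)^{1/2}\|\psi\|_{L^2}.$$
The first factor on the right has $L^p$ norm at most $CM^2r^{-1/2}$.

Let $\zeta_1$ be the orthogonal projection of $\zeta$, conditionally on $\mathcal F_s$, onto the Wiener integrals over $I$. It is conditionally Gaussian, so
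$$\|\zeta_1\|_p\le C\sqrt p\,M^2r^{-1/2}\le CM^3H^{1/2}.$$
The variable $\zeta-\zeta_1$ is neutral. Together with (7), this proves (6) for $Z=UU'/\kappa$.

**Iteration.** The function $c_a$ is itself $(p,3H)$-observed, using the statistic of $I_0$. So after $l\le k$ steps, all $c_j$ with $1\le j\le\min(K,2^ln)$ are $(2^{k+1-l},\Delta_l)$-observed. Here $\Delta_{l+1}\le M^6\Delta_l^{1/4}$, and (5) gives
$$\Delta_l\le M^8J^{-4^{-l}}\le M^{-40},$$
which justifies every step. Finally, average the statistics of the last $M^{20}$ consecutive windows of length $\Delta_k$ before $t$. By (6), the $L^2$ error is $O(M^{-2})$. Q.E.D.

### 6.2 Proof of Theorem 1, part 1

Let $\Phi$ be (4) with $c_j$ in place of $\hat c_j$. By Lemma 1, $\sup|\hat\Phi-\Phi|\le1/8$ with probability $1-o(1)$. Write $\Phi=\sum_m\Phi_m$, where
$$\Phi_m(\theta,v)=\frac1\tau\int_0^\tau D\big(\theta_m(1)-\theta-u(v_m(1)-v)+\zeta_m(u)\big)\,du .$$
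Here $D(x)$ is the average of $e^{\mathrm ijx}$ over $K/2<j\le K$, and
$$\zeta_m(u)=\int_{1-u}^1(B_m(1)-B_m(t))\,dt .$$
We have $|D(x)|\le\min(1,C/(K|x|_\circ))$. The parameters satisfy $K^2\tau^3=M/(K^2\tau)=\eta$, so Doob's inequality gives
$$E\sup_{u\le\tau}|K\zeta_m(u)|^2\le C\eta .\tag{8}$$

Fix a point $g=(\theta,v)$. Averaging over $\theta_m(0)$ removes the mean of $\Phi_m(g)$ and the cross terms between different $j$. Averaging over $v_m(0)$ then gives
$$E\big[|\Phi_m(g)|^2\mid B_m\big]\le\frac C{K^2\tau^2}\sum_{K/2<j\le K}\int_0^\tau\!\!\int_0^\tau e^{-j^2(u-u')^2/2}\,du\,du'\le\frac{C\eta}M .\tag{9}$$

**Missed targets.** With probability $1-o(1)$, target $m$ lies within $1/20$ of its nearest grid point $g$. There $|\Phi_m(g)-1|\le1/10+K\sup|\zeta_m|$. The other targets are independent of $g$, so by (9) their total contribution has second moment at most $C\eta$. By (8), $g$ is a detection with probability $1-o(1)$.

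A $d$-ball of radius $R$ has area $4R^2\eta/M=4\sqrt\eta/M$. The gates therefore have area $o(1/M)$. Also, with probability $1-o(1)$, target $m$ is *isolated*, meaning that no other target is within $8R$ of it. So all but $o(M)$ targets are detected and isolated, in probability.

**False alarms.** We first claim that
$$d(x_m(1),g)>R\ \text{ and }\ K\sup|\zeta_m|\le1\quad\Longrightarrow\quad|\Phi_m(g)|\le CR^{-1/2}.$$
If $K\tau|v_m(1)-v|\le R/2$, the argument of $D$ stays at least $(R/2-1)/K$ from $2\pi\mathbb Z$. Otherwise its linear part sweeps an interval of length at least $R/(2K)$. It then lies within $\sqrt R/K$ of $2\pi\mathbb Z$ for at most a fraction $C/\sqrt R$ of the time, because $R\le K$. The bound on $D$ proves the claim in both cases.

Put $\Psi_m=\Phi_m(g)\,1\{d(x_m(1),g)>R\}$. Since $E\Phi_m(g)=0$ and $|\Phi_m|\le1$, the claim, (8) and (9) give
$$M|E\Psi_m|\le C\sqrt\eta,\qquad ME|\Psi_m|^2\le C\eta,\qquad ME|\Psi_m|^4\le C\eta(R^{-1}+\eta).$$
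The fourth moment of the centered sum now yields
$$P\Big(\Big|\sum_m\Psi_m\Big|>3/8\Big)\le C\eta(R^{-1}+\eta).$$
There are at most $CM\eta^{-9/8}$ grid points. Hence the *false alarms*, meaning the detections with no target within $R$, number $o(M)$ in probability.

**Pairing.** Pair each chosen point that is not a false alarm with a target within $R$ of it. Separation makes this one-to-one. A detected isolated target has a chosen point within $3R+1$, which is either paired with it or a false alarm. No point is that close to two isolated targets. So only $o(M)$ gates and targets remain unpaired. Q.E.D.

### 6.3 Proof of Theorem 1, part 2

Let $k$ now be least with $4^k\ge\lambda$, and set
$$L=2^{k+1}n,\qquad\rho=L^2\log^2M\le16n^2\log J\log M .$$
If $\rho>M^{3/2}$, then (3) is trivial. We may therefore assume $L\le M^{3/4}/\log M$. In this subsection put
$$\tau=\rho^{-1/3},\qquad s=1-\tau\ge\tfrac12,\qquad T=1+M^{-24},$$
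and continue the tracks to time $T$.

**Lemma 2** *There is a random vector $Y^\circ$, equal to the snapshots in $(s,1]$ with probability at least $1-1/M$, whose conditional mutual information with $X(T)$ satisfies*
$$\mathcal I:=I\big(X(T);Y^\circ\mid\mathcal F_s\big)\le C(\tau L^2+L)\log^2M .$$

We first deduce the theorem. Let $A$ be a union of pixels determined by $\mathcal F_s$ and the later snapshots. Replacing those snapshots by $Y^\circ$ changes the expectation in (2) by at most $2/M$.

Replacing time 1 by $T$ changes it by at most $C/M$. Indeed, a state moves more than $M^{-11}$, or starts within $M^{-11}$ of a pixel boundary, with probability at most $C/M$. Also $\|\mu_T-\mu_1\|_{TV}\le C/M$.

Given $\mathcal F_s$ the $x_m(T)$ are independent, so $\sum_mI(x_m(T);Y^\circ\mid\mathcal F_s)\le\mathcal I$. Let $\bar\mu$ be the average of their conditional laws given $\mathcal F_s$. Pinsker's inequality and concavity give
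$$\frac1M\sum_mP(x_m(T)\in A)\le E\,\bar\mu(A)+\sqrt{\mathcal I/(2M)} .$$
The density of $\bar\mu$ is an average of $M$ independent transition densities. Each is bounded by $C\tau^{-2}$ and has mean $f$, the density of $\mu_T$. Bounding the variance pointwise,
$$E\|\bar\mu-\mu_T\|_{TV}\le\int\Big(\frac{Cf}{M\tau^2}\Big)^{1/2}\le\frac C{\tau\sqrt M}.$$
Therefore
$$\mathcal D\le C\sqrt{\frac{\rho\tau}M}+\frac C{\tau\sqrt M}+CM^{-1/10}\le\frac{C\rho^{1/3}}{\sqrt M}+CM^{-1/10},$$
which is (3).

**Proof of Lemma 2:** We construct a model of the data that does not involve $X(T)$, and bound the relative entropy of the true law with respect to it.

**Step 1: Fourier coordinates.** For $1\le j\le L$ put $z_j=\sqrt{2/M}\,c_j/(\mathrm ij)$, viewed in $\mathbb R^2$. Level 0 consists of the indices $j\le n$. For $1\le l\le k+1$, level $l$ consists of $2^{l-1}n<j\le2^ln$. A subscript $[l]$ selects level $l$, and a subscript $\le l$ selects the levels up to $l$. On levels $0,\dots,k$,
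$$d\dot z=b\,dt+G\,dB,\qquad b_j=\mathrm ij\sqrt{2/M}\sum_mv_m^2e^{\mathrm ij\theta_m}.$$
The $L\times M$ matrix $G$ has rows $\sqrt{2/M}(\cos j\theta_m)_m$ and $\sqrt{2/M}(\sin j\theta_m)_m$, for $j\le L/2$.

By the product-to-sum identities, the leading block of $GG^{\mathsf T}$ on levels $\le l$ is $I+\mathcal A_l(z)$, where $\mathcal A_l$ is linear and depends only on $z_{\le l+1}$. Each $c_j/M$ enters at most $CL$ entries, so for every vector $z$,
$$\|\mathcal A_l(z)\|_F^2\le CL^3M^{-1}|z_{\le l+1}|^2 .\tag{10}$$

Let $\varepsilon=M^{-1/10}$, and let $\mathcal E$ be the event that $\|\mathcal A_k(z(t))\|_{op}\le\varepsilon$ throughout $[s,1]$. We use the matrix Chernoff bound [15]: a sum of independent positive semidefinite $L\times L$ matrices of norm at most $r$, with mean $I$, deviates from $I$ by more than $\delta\le1$ with probability at most $2Le^{-\delta^2/(3r)}$.

Apply this with $r=L/M\le M^{-1/4}$ and $\delta=\varepsilon/2$, at times spaced $M^{-3}$ apart. Between these times $\mathcal A_k$ changes at rate at most $CL^2\max_m|v_m|$, and $\max_{m,t}|v_m(t)|\le M$ except with exponentially small probability. Hence $P(\mathcal E)\ge1-1/M$.

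**Step 2: A triangular square root.** For symmetric $F$ with $\|F\|_{op}\le\varepsilon$, let $\Gamma(F)$ be the lower Cholesky factor of $I+F$. Along a segment of such matrices,
$$\dot\Gamma=\Gamma\,\operatorname{tril}(\Gamma^{-1}\dot F\,\Gamma^{-\mathsf T}),$$
where tril keeps the strict lower triangle and half the diagonal. This map contracts the Frobenius norm. It multiplies the operator norm by at most $C\log M$, since the triangle splits dyadically into $O(\log M)$ direct sums of submatrices. Thus $\Gamma$ is $C$-Lipschitz in Frobenius norm, and $\|\Gamma(F)-I\|_{op}\le C\varepsilon\log M$.

Let $\Pi$ be the Frobenius projection onto the convex set of symmetric matrices with $\|F\|_{op}\le\varepsilon$. Define an $L\times L$ matrix $\sigma(z)$ whose level-$l$ rows are those of $\Gamma(\Pi\mathcal A_l(z))$, padded with zeros. Since $k\le\log_2M$, we have $\|\sigma-I\|_{op}\le1/2$ everywhere. By (10),
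$$\|\sigma_{[l]}(z)-\sigma_{[l]}(z')\|_F^2\le CL^3M^{-1}|(z-z')_{\le l+1}|^2 .\tag{11}$$
Whenever $\|\mathcal A_k(z(t))\|_{op}\le\varepsilon$, the matrix $\sigma(z(t))$ is the Cholesky factor of $GG^{\mathsf T}$.

**Step 3: Conditioning on the endpoint.** Let $\mathcal G_t$ be generated by $\mathcal F_s$, the tracks up to $t$, and $X(T)$, with angles lifted. By the Gaussian bridge formula, $dB=\alpha\,dt+dB^*$, where $B^*$ is a $\mathcal G_t$-Brownian motion and, with $u=T-t$,
$$\alpha_m=\frac6{u^2}\big(\theta_m(T)-\theta_m(t)-uv_m(t)\big)-\frac2u\big(v_m(T)-v_m(t)\big).$$
Unconditionally, the $\alpha_m(t)$ are independent $N(0,4/u)$ variables, independent of $X(t)$. As $\|G\|_F^2=L$,
$$E\int_s^1|G\alpha|^2dt\le CL\log M .\tag{12}$$

Let $O=\sigma(z)^{-1}G$ when $\|\mathcal A_k(z)\|_{op}\le\varepsilon$, and otherwise let $O$ be a fixed matrix with orthonormal rows. Then $dW=O\,dB^*$ defines an $L$-dimensional $\mathcal G_t$-Brownian motion.

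Define $z^\circ$ by $z^\circ_{[k+1]}=z_{[k+1]}$ and, on the lower levels,
$$d\dot z^\circ=(b+G\alpha)\,dt+\sigma(z^\circ)\,dW,$$
starting from the true $z(s)$ and $\dot z(s)$. Here $b$, $G$ and $\alpha$ are computed from the true tracks. By pathwise uniqueness, $z^\circ=z$ on $\mathcal E$.

The law of a snapshot depends only on $z_{[0]}$. In (D) it makes sense for every value of $z_{[0]}$. In (S), extend it to every value by using the covariance $I+\Sigma_+$, where $\Sigma_+$ is the positive part of $\Sigma=(c_{j-j'})_{j,j'\in\mathcal S}$ and $c_0=M$.

The relative entropy between two centered circular Gaussians with covariances at least $I$ is at most the squared Frobenius distance of the covariances. Taking positive parts contracts that distance. So in either model the snapshot laws satisfy
$$\mathrm{KL}(P_z\,\|\,P_{z'})\le n^3M\,|(z-z')_{[0]}|^2 .\tag{13}$$
Draw $Y^\circ$ from these laws along $z^\circ$, coupled to equal the true snapshots on $\mathcal E$.

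**Step 4: A short description of the straight-line motion.** Let $a_0=\lceil\log M\rceil$. At each time $t_i=s+i/L<1$ form
$$q_{j,a}=\frac1{a!\sqrt M}\sum_mv_m^ae^{\mathrm ij\theta_m},\qquad1\le j\le L,\quad0\le a\le a_0+2 .$$
Round these to the lattice $M^{-3}\mathbb Z^2$, obtaining a list $Q_i=(q^*_{j,a})$. Rotation invariance gives $E|q_{j,a}|^2\le4^a/a!\le C$, so each entry has entropy at most $C\log M$. The total entropy of the lists is therefore
$$\sum_i\mathrm{Ent}(Q_i)\le C(\tau L+1)L\log^2M .\tag{14}$$

For $t=t_i+u$ with $0\le u<1/L$, predict
$$\hat z_j=\frac{\sqrt2}{\mathrm ij}\sum_{a\le a_0}(\mathrm iju)^aq^*_{j,a},\qquad\hat b_j=\sqrt2\,\mathrm ij\sum_{a\le a_0}(\mathrm iju)^a(a+1)(a+2)\,q^*_{j,a+2}.$$
These formulas freeze the velocities at $t_i$ and expand $e^{\mathrm ijuv_m}$ in a Taylor series. Freezing changes $e^{\mathrm ij\theta_m}$ by at most $CjL^{-3/2}$ in mean-square norm, and $v_m^2e^{\mathrm ij\theta_m}$ by at most $CL^{-1/2}$. Since $ju\le1$, the Taylor remainders have norm smaller than any fixed power of $1/M$.

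These errors are independent across targets, and centered by rotation invariance. Rounding adds at most $Ca_0^3M^{-3}$ to either sum over $a$. Summing over $j$,
$$E|\hat z-z|^2\le CL^{-2},\qquad E|\hat b-b|^2\le CL^2 .\tag{15}$$

**Step 5: Feedback.** Put $\gamma_l=M^{4^{k-l}/2}$ for $-1\le l\le k$, and $\omega_l=L\gamma_l$. Then
$$\gamma_k=\sqrt M,\qquad\gamma_{l-1}=\gamma_l^4,\qquad\gamma_{-1}\ge J^2 .$$
Define $\tilde z=z^\circ+e$ as follows. On level $k+1$ let $\tilde z=\hat z$. On each level $l\le k$, start from $e=\dot e=0$ and solve the Lipschitz system
$$d\dot e_{[l]}=h_{[l]}\,dt+\big(\sigma_{[l]}(\tilde z)-\sigma_{[l]}(z^\circ)\big)dW,\qquad h_{[l]}=-2\omega_l\dot e_{[l]}-\omega_l^2e_{[l]} .$$
Then
$$e_{[l]}(t)=\int_s^t(t-u)\exp(-\omega_l(t-u))\big(\sigma_{[l]}(\tilde z)-\sigma_{[l]}(z^\circ)\big)\,dW(u).$$

Let $E_l=\sup_tE|e_{\le l}(t)|^2$, which is finite by (15) and the boundedness of $\sigma$. Itô's isometry and (11) give
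$$E|e_{[l]}|^2\le CM^{-1}\gamma_l^{-3}E_{l+1},\qquad E|h_{[l]}|^2\le CL^4M^{-1}\gamma_lE_{l+1}.\tag{16}$$
Summing the first bound over the levels up to $l$ gives $E_l\le\gamma_l^{-3}E_{l+1}$, because $M^{-1}$ absorbs the constant.

By (15), $E_{k+1}\le E_k+CL^{-2}$, and hence $E_{k+1}\le CL^{-2}$. For $0\le l\le k$ it follows that
$$\gamma_{l-1}E_l\le\gamma_lE_{l+1}\le\dots\le\gamma_kE_{k+1}\le C\sqrt M\,L^{-2}.$$
Combining this with (16),
$$E|h|^2\le C(k+1)L^2M^{-1/2}\le L^2,\qquad E_0\le C\sqrt M\,J^{-2}.\tag{17}$$

**Step 6: Relative entropy.** Set
$$d\tilde W=dW+\vartheta\,dt,\qquad\vartheta=\sigma(\tilde z)^{-1}(b-\hat b+G\alpha+h).$$
On levels $\le k$ we then have $d\dot{\tilde z}=\hat b\,dt+\sigma(\tilde z)\,d\tilde W$. This is a Lipschitz equation on each interval $[t_i,t_{i+1})$. Its solution is the limit in probability of its Euler schemes, so $\tilde z$ is a measurable function of $X(s)$, the lists $Q_i$ and $\tilde W$. By (12), (15) and (17),
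$$E\int_s^1|\vartheta|^2dt\le C(\tau L^2+L\log M).\tag{18}$$

Given $\mathcal F_s$, define a reference law for $((Q_i),\tilde W,Y^\circ)$. Draw the $Q_i$ independently from their unconditional laws. Draw $\tilde W$ as an independent Brownian motion. Compute $\tilde z$ by the function just described, and draw the snapshots along $\tilde z$.

This law does not involve $X(T)$. So $\mathcal I$ is at most the expected relative entropy of the true law given $\mathcal G_s$ with respect to it.

Apply the chain rule in the order $Q_0$, the increments of $\tilde W$ on the first interval, $Q_1$, and so on, with $Y^\circ$ last. By convexity, conditioning the true law on more variables can only increase each expected term.

- The lists contribute at most their total entropy (14).
- For the increments of $\tilde W$ on interval $i$, condition on all of $\mathcal G_{t_i}$. A Brownian motion plus an adapted drift $\vartheta$ has relative entropy at most $\frac12E\int|\vartheta|^2dt$ with respect to Wiener measure [16]. These terms are bounded by (18).
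- For $Y^\circ$, condition on all the tracks. By (13) and (17), its contribution is at most $Jn^3ME_0\le CM^{15/4}/J\le C$.

The three contributions sum to at most $C(\tau L^2+L)\log^2M$. This proves Lemma 2 and completes the proof of Theorem 1. Q.E.D.
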